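# Real-Time Search with Learned Models of Nature

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max LRTA\* reaches a goal in a non-deterministic domain by assuming that nature always picks the worst outcome. In this paper, we ask what happens if the agent instead learns what nature does and plans with the learned model. We show that optimal replanning then needs exponentially many action executions in safely explorable domains, for every rule that predicts the outcome of an action from its past outcomes. With the rule "the last outcome repeats," this happens even in a fixed deterministic world of which only one bit is hidden. We also show that there is a simple remedy. If state values are never allowed to decrease and predictions track recent outcomes, then the complexity is polynomial for any amount of lookahead. Our bound is tight up to a constant factor, and it fails if either condition is dropped.

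## 1 Introduction

An agent that interleaves search with action execution observes what its actions do. In a non-deterministic domain, it can use these observations to learn how outcomes are chosen. The min-max LRTA\* algorithm of [Koenig and Simmons, 1995], which extends LRTA\* [Korf, 1990], makes no such attempt. It attributes the outcomes to an opponent, called nature, and updates the value of its current state by

$$V(s) := \max\Bigl(V(s),\; 1+\min_{a\in A(s)}\ \max_{s'\in succ(s,a)} V(s')\Bigr).$$

It reaches a goal after $O(n^2)$ action executions in every safely explorable domain with $n$ states.

The update contains two maxima. The inner one expresses pessimism about nature, and the outer one keeps values from decreasing. Koenig and Simmons showed that the outer maximum is redundant for consistent heuristic functions. We ask whether one can do without the *inner* one, replacing it with a prediction learned from past outcomes. Many agents work in this way. They assume that an action will do what it did last time, or they estimate outcome probabilities, and then they replan.

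We find that the outer maximum now decides between polynomial and exponential complexity. An agent that always follows an optimal plan for its current model can be made to execute $2^{\Omega(n)}$ actions, *whichever prediction rule it uses*. Neither optimism nor sampling of models makes it polynomial. If values never decrease, however, then even the simplest prediction rule gives a polynomial bound.

The table summarizes the results. Here $e$ is the number of actions and $d$ is the largest goal distance.

| Prediction rule | Non-decreasing values | Optimal replanning |
|---|---|---|
| last outcome | $\Theta(ed)$ | $2^{\Theta(n)}$ for $e=O(n)$ |
| sliding window or exponential smoothing, mean age $K$ | $\Theta(Ked)$ | $2^{\Omega(n)}$ |
| relative frequencies | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ |
| arbitrary | $O((n+Ke)d)$ for lag $K$ (Definition 1) | $2^{\Omega(n)}$ |

In the middle column, the upper bounds hold for any lookahead and the lower bounds are for lookahead one.

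## 2 Assumptions and Notation

We use the model of [Koenig and Simmons, 1995]. $S$ is a set of $n$ states, and $G\subseteq S$ is the set of goal states. $A(s)$ is the finite set of actions in state $s$. When the agent executes $a\in A(s)$, **nature** picks the next state from the non-empty set $succ(s,a)$. We number the elements of this set $0,1,\ldots$ and call them the **outcomes** of the action. An **identity action** has $s\in succ(s,a)$. There are $e$ actions in non-goal states, of which $e'$ have more than one outcome.

The **goal distance** is $gd(s)=0$ for $s\in G$, and otherwise

$$gd(s)=1+\min_{a\in A(s)}\max_{s'\in succ(s,a)}gd(s').$$

(This is the minimax distance to the set $G$, which is at most the distance to any single goal state.) We let $d:=\max_s gd(s)$ and assume that the state space is **safely explorable**, meaning $d<\infty$ and hence $d<n$. Values are **admissible** if $0\le V\le gd$. They are **consistent** if they are non-negative, vanish on $G$, and satisfy $V(s)\le 1+\min_a\max_{s'\in succ(s,a)}V(s')$ elsewhere.

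The **history** of an action is the sequence of its outcomes so far. A **predictor** is any function that maps the number of outcomes of an action and its history to a probability distribution over its outcomes. It need not be computable. Applying it to every action gives the current **model** $P(s'\mid s,a)$. We write

$$PV(s,a):=\sum_{s'}P(s'\mid s,a)V(s').$$

The **last-outcome predictor** gives probability one to the most recent outcome, and initially to outcome 0. Its models are deterministic state spaces.

The **complexity** of an algorithm is the number of actions it executes before reaching a goal, in the worst case over state spaces, admissible initial values, tie breaking and strategies of nature. A run that never ends counts as infinitely long.

## 3 Recomputed Values: Replanning

Let $V_P(s)$ be the smallest expected number of action executions needed to reach $G$ from $s$ in model $P$. It vanishes on $G$, and elsewhere

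$$V_P(s)=1+\min_{a\in A(s)}PV_P(s,a). \tag{1}$$

Iterating (1) from zero gives non-decreasing values that are bounded by $gd$ and converge to $V_P$. Thus $V_P$ is admissible for every model.

The **replanner** (Figure 1) always acts optimally for its current model.

```
1. s := the current state. If s is in G, stop.
2. V := V_P for the current model P.
3. a := an action that minimizes PV(s,a).
4. Execute a, append the outcome to its history, and go to 1.
```
*Figure 1: The replanner*

## 4 Non-Decreasing Values: Predictive LRTA\*

**Predictive LRTA\*** (Figure 2) starts with admissible values. It replaces the inner maximum of min-max LRTA\* with the prediction and keeps the outer one.

```
1. s := the current state. If s is in G, stop.
2. Optionally, increase any values, keeping them admissible.
3. a := an action that minimizes PV(s,a).
4. V(s) := max(V(s), 1 + PV(s,a)).
5. Execute a, append the outcome to its history, and go to 1.
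```
*Figure 2: Predictive LRTA\**

Line 4 preserves admissibility because an average never exceeds a maximum. The algorithm has **lookahead one** if it skips line 2. At the other extreme, line 2 can solve the whole model and set $V:=\max(V,V_P)$. The result is a replanner that remembers the largest value it has computed for each state.

## 5 Performance Analysis

We first bound the complexity of both algorithms from above. We then prove the lower bound for the replanner, and finally show that the conditions in the bound for predictive LRTA\* cannot be dropped.

### 5.1 Complexity: Upper Bounds

A predictor can be wrong on every execution of an action. What matters for predictive LRTA\* is only how far the predicted number of occurrences of an outcome can fall behind the actual number.

**Definition 1** *For a history $w_1\ldots w_T$, let $p_t$ be the prediction after $w_1\ldots w_{t-1}$. A predictor has **lag** at most $K$ if, for every history,*

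$$\sum_{o}\ \max_{0\le i\le T}\ \sum_{t=i+1}^{T}\bigl([w_t=o]-p_t(o)\bigr)\le K,$$

*where $o$ ranges over the outcomes and $[\cdot]$ is the indicator.*

Consider a weighted average $p_t(o)=\sum_{j\ge1}\gamma_j[w_{t-j}=o]$, where $w_t:=0$ for $t\le0$. By telescoping,

$$\sum_{t=i+1}^T\bigl([w_t=o]-[w_{t-j}=o]\bigr)\le\sum_{t=T-j+1}^{T}[w_t=o].$$

The right-hand sides sum to $j$ over all $o$. The lag is therefore at most the **mean age** $\sum_j j\gamma_j$ of the observations used. The mean age is 1 for the last-outcome predictor, $(W+1)/2$ for a sliding window of length $W$, and $1/\alpha$ for exponential smoothing with rate $\alpha$.

**Lemma 1** *Suppose that the lag is at most $K$ and that $0\le v_1(o)\le\dots\le v_T(o)\le d$ for every outcome $o$. Then*

$$\sum_{t=1}^T\Bigl(v_t(w_t)-\sum_o p_t(o)v_t(o)\Bigr)\le Kd.$$

**Proof:** The left-hand side equals

$$\int_0^d\sum_o\ \sum_{t:\,v_t(o)>\theta}\bigl([w_t=o]-p_t(o)\bigr)\,\mathrm d\theta.$$

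For fixed $o$ and $\theta$, the innermost sum ranges over a suffix of $1,\ldots,T$. The integrand is therefore at most $K$. ■

**Theorem 1** *With a predictor of lag at most $K$, predictive LRTA\* reaches a goal after at most*

$$2\sum_{s\in S}gd(s)+Ke'd$$

*action executions, for every strategy of nature and every use of line 2. The factor 2 can be omitted if there are no identity actions.*

**Proof:** Consider the first $T$ steps. Let $s^t$, $a^t$, $P^t$ and $V^t$ be the state, action, model and values in line 3 of step $t=0,\ldots,T-1$. Let $V^T$ be the values after the last update, and let $V^{-1}:=0$. Since values never decrease, line 4 gives $V^{t+1}(s^t)\ge1+P^tV^t(s^t,a^t)$. Hence

$$T\le\sum_{t=0}^{T-1}\bigl(V^{t+1}(s^t)-V^t(s^{t+1})\bigr)+\sum_{t=0}^{T-1}\bigl(V^t(s^{t+1})-P^tV^t(s^t,a^t)\bigr).$$

Group the second sum by actions. An action with one outcome contributes zero. Any other action contributes at most $Kd$, by Lemma 1.

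After a shift of the index in its negative terms, the first sum is at most

$$\sum_{t=0}^{T-1}\bigl(V^{t+1}(s^t)-V^{t-1}(s^t)\bigr).$$

This counts each increment $V^{t}(s)-V^{t-1}(s)$ at most twice, and twice only if $s^{t-1}=s^t=s$. The increments at $s$ are non-negative and total at most $gd(s)$. ■

For $e'=0$, this is the bound of [Koenig and Simmons, 1995]. With the last-outcome predictor, the replanner also reaches a goal, but the bound is much larger.

**Theorem 2** *With the last-outcome predictor, the replanner reaches a goal after fewer than $\binom{e+d+1}{d}$ action executions.*

**Proof:** Let $j=V_P(s)\le d$ be the value of the current state. Let $N_i$ be the number of actions whose predicted outcome has value $i-1$. We show that each step decreases the sequence $(N_1,\ldots,N_j)$ in dictionary order, in which a proper prefix is smaller.

Suppose that the executed action leads to a state $s'$ whose value in the old model is $j'$. Only the prediction for this action changes. A path to $G$ through its old transition has length at least $j$, and one through its new transition has length at least $j'+1$. For every $i\le\min(j-1,j')$, the set of states of value $i$ is therefore unchanged.

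If $j'<j$, then the new sequence is the proper prefix $(N_1,\ldots,N_{j'})$. If $j'\ge j$, then it begins with $(N_1,\ldots,N_{j-1},N_j-1)$. Finally, there are $\sum_{j=0}^d\binom{e+j}{j}=\binom{e+d+1}{d}$ sequences of at most $d$ non-negative integers with sum at most $e$. ■

### 5.2 Complexity: Lower Bounds

We now show that no predictor makes the replanner efficient. Since the predictor is arbitrary, we cannot say how quickly it reacts to new outcomes. We get around this by giving many actions the same outcome sequence. However many executions it takes to change the prediction for one of them, it takes equally many for each of the others.

**The Outcome Sequence**

For an action with two outcomes and history $w$, let $p(w)$ be the predicted probability of outcome 1. We build an infinite sequence $\omega$ from alternating **blocks** of 0s and 1s. If $p\ge1/2$ for the empty history, let $c:=3/8$ and start with 0s. Otherwise, let $c:=5/8$ and start with 1s.

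A block of 0s ends as soon as the sequence so far has $p\le c-1/8$. A block of 1s ends as soon as it has $p\ge c+1/8$. A block may be infinite. The construction has two properties:

- **(P1)** Just before a block of 0s, $p\ge c+1/8$. Just before a block of 1s, $p\le c-1/8$.
- **(P2)** For every $t$, the prediction after $\omega_1\ldots\omega_{t-1}$ gives the outcome $1-\omega_t$ probability at least $1/4$.

**The State Space**

Let $k$ be a positive multiple of 8, and let $r:=4k$. The state space has **hubs** $h_0,\ldots,h_{L+1}$. The goal is $h_0$ and the start is $h_1$. The only action of $h_{L+1}$ leads to $h_L$. For $1\le i\le L$, **module** $i$ consists of $h_i$ and its own copy of the following parts.

- The **meter** leads from a state $y^0$ to $h_{i-1}$ through $k$ links in series. A link is a state with one action. Outcome 0 leads to the next link, or to $h_{i-1}$ after the last link. Outcome 1 leads to the same place through one extra state.
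- A deterministic path of $(1+c)k$ actions leads from a state $y^1$ to $h_{i-1}$.
- For $b\in\{0,1\}$, there is a deterministic path $z_r^b\to z_{r-1}^b\to\dots\to z_1^b=y^b$.
- There are two **ladders**. Each has its own states $x_j,u_j^0,u_j^1$ for $1\le j\le r$. State $x_j$ has one action, called a **rung**, whose outcome $b$ is $u_j^b$. State $u_j^b$ has two deterministic actions. **Climbing** leads to $x_{j+1}$, where $x_{r+1}:=h_{i+1}$. **Quitting** leads to $z_j^b$.
- The only action of $h_i$ leads to $y^0$ or to a state $h_i'$. The only action of $h_i'$ leads to the state $x_1$ of either ladder.

A module has $(35+c)k$ states. The state space is safely explorable, since an agent that always quits passes through the hubs in decreasing order.

Quitting at $u_j^0$ leads through the meter, and quitting at $u_j^1$ leads through the fixed path. The predictions for the meter thus determine which side of the ladders looks better. Nature keeps sending the agent to the other side, and the agent climbs because it expects to reach the better side soon.

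**Lemma 2** *Fix a model $P$, a ladder of module $i$, and $\beta\in\{0,1\}$. Let $q_j$ be the predicted probability of outcome $1-\beta$ at $x_j$, and let $E_j:=V_P(x_j)-j-V_P(y^{1-\beta})$. Then:*

1. *$E_{r+1}\le0$.*
2. *$E_j\le1+(1-q_j)(2+E_{j+1})$ for $1\le j\le r$.*
3. *The replanner climbs at $u_j^\beta$ if $2+E_{j+1}<V_P(y^\beta)-V_P(y^{1-\beta})$.*

**Proof:** Write $V$ for $V_P$. By (1), $k\le V(y^b)-V(h_{i-1})\le2k$ for both $b$. From $h_i$, the agent can force its way to $y^0$ or $y^1$ with at most four actions. Thus $V(h_i)\le V(h_{i-1})+2k+4$, and likewise $V(h_{i+1})\le V(h_i)+2k+4$. This gives

$$E_{r+1}\le(4k+8)-(4k+1)-k\le0.$$

At $u_j^b$, quitting has expected cost $j+V(y^b)$. Climbing has expected cost

$$1+V(x_{j+1})=j+V(y^{1-\beta})+2+E_{j+1}.$$

Comparing the two for $b=\beta$ proves part 3. Part 2 follows from (1) at $x_j$ if we bound $V(u_j^{1-\beta})$ by the cost of quitting and $V(u_j^\beta)$ by the cost of climbing. ■

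**Theorem 3** *For every predictor and every $L\ge1$, there is a safely explorable state space with at most $3800L$ states in which nature can make the replanner execute at least $2^L$ actions, however ties are broken. Every state has at most two actions, and every action has at most two outcomes.*

**Proof:** Use the state space above with $k=104$.

*Nature's strategy.* The $t$th execution of any link or rung has outcome $\omega_t$. When the agent is at $h_i$ with $1\le i\le L$, let $\mu$ be the number of traversals of the meter of module $i$ so far. Let $B(\mu)\le\infty$ be the last position of the block of $\omega$ that contains position $\mu+1$. If a ladder of the module has been entered fewer than $B(\mu)$ times, then nature sends the agent to such a ladder. Otherwise, it sends the agent to the meter.

*The agent never quits.* Suppose that it has not quit so far and is in a ladder that it had entered $\nu$ times before. All links of the module have history $\omega_1\ldots\omega_\mu$. All rungs above the agent have history $\omega_1\ldots\omega_\nu$.

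If $\mu\ge1$, then both ladders had been entered at least $B(\mu-1)\ge\mu$ times when the meter was last traversed. Hence $B(\mu-1)\le\nu<B(\mu)$. It follows that position $\mu+1$ starts a block and that position $\nu+1$ lies in this block. Both statements also hold if $\mu=0$.

Let $\beta$ be the symbol of this block. The agent's next choice is at a state $u_j^\beta$. By (1),

$$V_P(y^0)-V_P(y^1)=k\bigl(p(\omega_1\ldots\omega_\mu)-c\bigr).$$

Property (P1) therefore gives $V_P(y^\beta)-V_P(y^{1-\beta})\ge k/8=13$. By (P2), $q_l\ge1/4$ for all $l>j$. Since $1+\frac34(2+10)=10$, parts 1 and 2 of Lemma 2 give $E_{j+1}\le10$ by downward induction. By part 3, the agent climbs.

*Counting.* There is nothing to prove if the run is infinite. Otherwise, the agent walks from $h_1$ to $h_0$, moving between adjacent hubs. Let $\mu_i$ be its total number of moves from $h_i$ to $h_{i-1}$, so that $\mu_1=1$. For $i\le L$, it climbs each ladder of module $i$ at least $\mu_i$ times before its last traversal of the meter. Each climb ends at $h_{i+1}$ and is later followed by its own move back to $h_i$. Thus $\mu_{i+1}\ge2\mu_i$, and $\mu_{L+1}\ge2^L$. ■

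We have not tried to optimize the constant. By Theorem 2, the bound $2^{\Omega(n)}$ cannot be improved for all predictors, except for the constant in the exponent.

### 5.3 Relaxing the Conditions

Theorem 1 assumes that the predictor has small lag and that values never decrease. We now examine each assumption for lookahead one. Both examples contain an **exit path**, a deterministic path that ends in the goal. The initial values equal the goal distances on this path and are zero elsewhere, so they are consistent.

**Properties of the Predictor**

Let $\Lambda(J)$ be the total length of the first $J$ blocks of $\omega$, with $\Lambda(J)=\infty$ if one of them is infinite.

**Theorem 4** *For every predictor and all $m,J\ge1$, there is a state space with $n=8J+4$, $d=8J+2$ and $e=m+8J+4$ in which predictive LRTA\* with lookahead one can execute at least $m\Lambda(J)$ actions.*

**Proof:** The start state $x$ has $m$ actions, each with outcomes $u^0$ and $u^1$. From $u^b$, the agent can return to $x$ or move to the first state of an exit path. That state has value $8J$.

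In phase $j=1,\ldots,J$, nature always picks $u^\beta$, where $\beta$ is the symbol of block $j$. An action of $x$ is *finished* once its history consists of the first $j$ blocks. The phase ends when all $m$ actions are finished. We show by induction that the agent picks only unfinished actions, always returns to $x$, and maintains

$$V(u^{1-\beta})\le8j-8,\qquad V(x)\le8j-1,\qquad V(u^\beta)\le8j.$$

At the start of the phase, all three values are at most $8j-8$ and all actions are unfinished. Since $V(x)$ never decreases, we always have $V(u^b)\le1+V(x)$, with equality just after a visit to $u^b$. At every later choice in the phase, therefore, $V(u^\beta)\ge V(u^{1-\beta})$. Unfinished actions give $u^{1-\beta}$ a larger probability than finished ones. Some unfinished action thus minimizes $PV$, and we break ties in its favor.

By (P2), this action has $1+PV\le1+(8j-8)+\frac34\cdot8=8j-1$. So $V(x)\le8j-1<8J$. The agent returns from $u^\beta$ to $x$, and $V(u^\beta)\le8j$. ■

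Every finite block changes $p$ by at least $1/4$. For a sliding window or exponential smoothing with mean age $K$, one observation changes $p$ by at most $1/K$. Hence $\Lambda(J)\ge JK/4$. For $m\ge J$ this gives $\Omega(Ked)$ action executions, so Theorem 1 is tight up to a constant factor.

For relative frequencies, with or without pseudo-counts, observation $t+1$ changes $p$ by at most $1/(t+1)$. A block that starts after $t$ observations then has length at least $(t+1)/4$. Hence $\Lambda(J)+1\ge(5/4)^J$, and the complexity is $2^{\Omega(n)}$.

**Properties of the Value Update**

One might suspect that the replanner is slow only because it looks so far ahead in a wrong model. However, letting values decrease is harmful even with lookahead one.

**Theorem 5** *Suppose that line 4 of Figure 2 is replaced with $V(s):=1+PV(s,a)$. With lookahead one, the last-outcome predictor and consistent initial values, the algorithm can then execute at least $2^L$ actions in a safely explorable state space with $7L+1$ states.*

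**Proof:** There are states $x_i^0,x_i^1,u_i^0,u_i^1$ for $1\le i\le L$. Each has two actions. One leads to the first state of an exit path, which has value $3L$. The other is non-deterministic. At $x_i^a$, its outcome $b$ is $u_i^b$. At $u_i^b$, its outcomes are both states $x_{i-1}$ if $i>1$, together with both states $u_{i+1}$ if $i<L$ and both states $x_L$ if $i=L$.

The start state is $x_L^0$. Nature follows the state sequence printed by this program:

```
procedure visit(i)
  t := number of earlier calls of visit(i)
  a := t mod 2;  b := (1 + floor(t/2)) mod 2
  print x[i,a];  print u[i,b]
  if a = 1 and i > 1
    visit(i-1);  print u[i,b]

repeat 2^L times
  visit(L)
```

We show by induction over time that $V(x_i^a)\le2i-1$ and $V(u_i^b)\le3L-i$. These values are below $3L$, so the agent never takes the exit path and follows the whole sequence.

The bound for $u_i^b$ is preserved because all of its outcomes have value at most $3L-i-1$.

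When $x_i^a$ is printed, its predicted outcome is $u_i^{1-b}$. If $t<2$, that state has not been visited and has value zero. If $t\ge2$, then $i>1$, because `visit(1)` is called only twice. In this case, $u_i^{1-b}$ was last updated at the end of a call with $a=1$. Its predicted outcome at that moment was the state $x_{i-1}$ that followed its first visit in the same call. Its value is therefore at most $2i-2$. In both cases, the new value of $x_i^a$ is at most $2i-1$. ■

## 6 Example Domain: Search with Coarse Models

The nature of Theorem 3 keeps large counters. Exponential complexity can also arise without any real opponent. [Koenig and Simmons, 1995] point out that a deterministic world appears non-deterministic if the agent cannot tell two of its states apart. This much ambiguity is already enough.

**Theorem 6** *For every $L\ge1$, there is a deterministic world with states $S\times\{0,1\}$, where $|S|=20L+2$, with the following properties. The coarse model that omits the bit is safely explorable. If the replanner uses this coarse model with the last-outcome predictor and breaks ties by the lowest action number, then it executes at least $2^L$ actions.*

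**Proof:** Module $i=1,\ldots,L$ has the 20 coarse states in Figure 3. The hidden bit $b$ changes only where stated. $C_0$ denotes state $R$ of module $i-1$, or the goal if $i=1$. Module $L+1$ consists of a single state $I$, whose action sets $b:=1$ and leads to $R$ of module $L$. The agent starts at $I$ of module 1 with $b=1$.

| State | Actions |
|---|---|
| $I$ | one action: to $R$ if $b=0$, to $W$ if $b=1$ |
| $W$ | to $R$; to $C_4$ |
| $R$ | $a_j$ for $1\le j\le4$: to $U_b$, and if $b=1$ then $b:=j\bmod2$; $a_5$: to $T$ |
| $T$ | to $U_0$ |
| $U_0$ | to $R$; to $Y$ |
| $U_1$ | to $I$ of module $i+1$; to $C_{11}$ |
| $Y$ | one action: to $C_0$ if $b=0$, to $C_{13}$ if $b=1$; afterwards $b:=1$ |
| $C_j$, $1\le j\le13$ | to $C_{j-1}$ |

*Figure 3: One module of a deterministic world with a hidden bit*

From every state of a module, the agent can force its way to $C_0$. The coarse model is thus safely explorable.

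Call a module *fresh* if the actions at $I$, $a_1,\ldots,a_4$ and $Y$ are predicted to lead to $R$, $U_0$ and $C_0$, respectively. These are their outcomes number 0, so all modules are initially fresh. Call it *spent* if they are predicted to lead to $W$, $U_1$ and $C_{13}$. Module $L+1$ counts as both.

Every path from a module to the goal passes through its $C_0$, so we measure costs up to that state. The value of $I$ is at most 4 in a fresh module and at most 6 in a spent one. A path that enters module $i+1$ must return to $R$, so entering costs more than the value of $R$. We prove two claims by downward induction on $i$.

*(A) If the agent enters a spent module with $b=0$, then it visits no higher module, leaves this one fresh, and has $b=1$.*

The agent moves to $R$, and $Y$ has value 14. As long as some $a_j$ is predicted to lead to $U_1$, the value of $R$ is 13 and only such actions attain it. The agent executes one and arrives at $U_0$. If another one remains, it returns to $R$, which costs 14 instead of 15. Otherwise, it moves to $Y$ and then to $C_0$.

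*(B) If the agent enters module $i$ with $b=1$ while this and all higher modules are fresh, then it enters module $i+1$ twice with $b=1$. It leaves module $i$ spent and all higher modules fresh, and has $b=1$.*

The agent moves to $W$ and then to $R$, which costs 4 instead of 5. At $R$, an action $a_j$ that is predicted to lead to $U_0$ costs 3, and $a_5$ costs 4. An action that is predicted to lead to $U_1$ is not optimal. The agent therefore executes $a_1,\ldots,a_4$ in this order.

Each of them leads to $U_1$. There, entering module $i+1$ costs at most $1+6+4=11$, while the alternative costs 12. The agent thus enters module $i+1$ with $b=1,0,1,0$. By (B) and (A) for that module, it returns to $R$ with $b=1$ each time, and all higher modules are fresh after the second and fourth return. It then moves through $T$, $U_0$, $Y$ and $C_{13}$ to $C_0$.

By (B), the agent enters module $L+1$ at least $2^L$ times. ■

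For $L=50$, the coarse model has 1002 states and the replanner executes at least $2^{50}$ actions. By Theorem 1, predictive LRTA\* with the same predictor executes fewer than $2.4\times10^6$, even if it solves the whole model before every step.

## 7 Extensions

Model-based reinforcement learning often uses optimism [Strehl and Littman, 2008] or sampling [Strens, 2000] in place of a single estimate. Our lower bound extends to both ideas.

An **optimistic replanner** maps each history to a non-empty compact set of distributions, such as a confidence region. It minimizes over these sets as well as over the actions, both in (1) and when it selects an action.

A **sampling replanner** maps each history to a probability measure on distributions, such as a posterior. Before every step, it draws a model independently for the different actions and acts optimally for that model.

**Theorem 7** *Theorem 3 holds for every optimistic replanner. For every sampling replanner and every $L\ge1$, there is a safely explorable state space with $O(L^2)$ states in which nature can make it execute at least $2^L$ actions with probability at least $1-514\cdot3^{-L}$.*

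**Proof:** For an optimistic replanner, define $\omega$ with $p(w)$ equal to the smallest probability of outcome 1 in the set for $w$. This is the minimizing choice at every link, so the meter has the same value as before. At a rung, this choice is allowed and gives an upper bound on the value, which is all that Lemma 2 uses. The rest of the proof is unchanged.

For a sampling replanner, define $\omega$ with $p(w)$ equal to the mean probability of outcome 1. Let $\ell:=64L$ and $k:=128\ell$, and let nature play as in Theorem 3. The run in which the agent never quits is a fixed sequence of at least $2^L$ actions. Consider one of its choices, at a state $u_j^\beta$.

By Hoeffding's inequality [Hoeffding, 1963], a sum of $N$ independent variables in $[0,1]$ deviates from its mean by at least $\delta$ in a given direction with probability at most $\exp(-2\delta^2/N)$. Together with (P1), this gives

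$$V_P(y^\beta)-V_P(y^{1-\beta})\ge k/16=8\ell,$$

except with probability $2\exp(-\ell)$.

Split the rungs above the agent into at most 512 groups of $\ell$ consecutive rungs, of which the top one may be shorter. By (P2), a full group has $\sum q_l\ge\ell/8\ge1$, except with probability $\exp(-\ell/32)$. In that case $\prod(1-q_l)\le1/2$.

Let $E_l^+:=\max(E_l,0)$. Lemma 2 gives $E_{r+1}^+=0$ and $E_l^+\le3+(1-q_l)E_{l+1}^+$. So $E^+\le3\ell$ at the bottom of the top group. At the bottom of any other group, $E^+$ is at most $3\ell$ plus half its value at the bottom of the group above. Hence $E_{j+1}\le6\ell$. Since $2+6\ell<8\ell$, the agent climbs.

Each choice thus fails with probability at most $514\exp(-2L)$. A union bound over the first $2^L$ steps completes the proof. ■

Our lower bounds concern algorithms that apply one prediction rule to the history of each action. Some such restriction is necessary, since a predictor that saw the values could predict the worst outcome and reproduce minimax search. Theorem 5, unlike Theorem 3, covers only one predictor. We do not know whether it extends to all of them.

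## 8 Related Work

[Koenig and Simmons, 1995] introduced min-max LRTA\*, and [Koenig, 2001] extended it to larger lookaheads. [Heger, 1994] studied a minimax version of Q-learning. All of these keep the inner maximum. The proof of Theorem 1 adapts the argument of [Ishida and Korf, 1991] and [Koenig and Simmons, 1995], which charges action executions to increases of values. The new part is Lemma 1, which pays for wrong predictions.

Planning with a learned model underlies Dyna [Sutton, 1990] and adaptive real-time dynamic programming [Barto *et al.*, 1995]. Replanning in a deterministic model underlies D\* [Stentz, 1994] and FF-Replan [Yoon *et al.*, 2007]. [Mudgal *et al.*, 2005] proved nearly linear travel bounds for D\* in unknown but static terrain. [Little and Thiébaux, 2007] studied how replanning fails in probabilistic domains with dead ends, which safely explorable domains do not have. [Moore and Atkeson, 1995] observed that planning with expected outcomes can get stuck in a coarse model, and used minimax planning instead. We are not aware of an earlier exponential lower bound for replanning that holds for all predictors.

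Guarantees for reinforcement learning with coarse models are known when merged states have similar transition probabilities [Starre *et al.*, 2023] or similar optimal action values [Dong *et al.*, 2019]. Theorem 1 assumes neither, but it concerns only reaching a goal. [Sun *et al.*, 2019] proved an exponential advantage for model-based methods in a different setting, with a structured class of stationary models.

Uniform averaging over the past is known to be exponentially slow in Q-learning [Even-Dar and Mansour, 2003] and in fictitious play [Brandt *et al.*, 2010]. Our bound for relative frequencies is another instance of this effect. Theorem 3 has a different cause, since it also applies to predictors that forget immediately. Defining a sequence so that it defeats a given predictor is a classical idea, see for example [Oakes, 1985].

## 9 Conclusion

In this paper, we asked whether real-time search can learn nature's behavior instead of assuming the worst. An agent that replans optimally in its learned model has exponential complexity for every predictor. For the last-outcome predictor, one hidden bit in a deterministic world is enough to cause this. An agent whose values never decrease needs only $O((n+Ke)d)$ action executions with a predictor of lag $K$, regardless of its lookahead. Either of the two maxima of min-max LRTA\* can therefore be given up at polynomial cost, but giving up both can make the search exponential.
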